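# Optimal Binding Codes for Convergence-Zone Memory: Capacity Exponents of Simple Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergence-zone memory stores an episode by connecting its $t$ features, one from each of $t$ maps of $f$ units, to a set of units in a binding layer of size $n$. This set is normally chosen at random. This paper asks how many episodes can be stored if it is chosen in the best possible way, while storage and one-step retrieval remain unchanged. The episodes are independent and uniform, the choice may depend on the current episode but not on earlier ones, and any $c$ features must retrieve any other. For fixed $2\le c<t$ and $n\le f\le n^{O(1)}$, the optimal capacity is shown to be
$$f\,n^{\frac{c}{c+1}\cdot\frac{t}{t-1}+o(1)}.$$
Random binding reaches at most $fn^{c/(c+1)+o(1)}$, even with randomly thinned connections. The upper bound rests on the Loomis–Whitney inequality. For $c\le t-2$, the matching code uses a Behrend-type geometric construction, needs a warm-up period, and gives up a vanishing fraction of all possible episodes. The optimal exponent is also found for codes that give up no episode and use $n^{o(1)}$ binding units per episode. It is strictly smaller whenever $c\le t-2$.

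## 1 Introduction

An episodic memory has to record an experience in one presentation and bring it back from a fragment, without knowing in advance which fragment will be available. The convergence-zone model of Moll and Miikkulainen (1997), based on a proposal of Damasio (1989), does this with two layers and binary connections. Each experience activates one unit in every feature map and a random pattern in the binding layer, and the connections between the active units are turned on.

Moll and Miikkulainen derived lower bounds on the capacity of this model, and then simulated two modifications. In the first, connections were deleted at random and the binding pattern was drawn from the units still connected to all the features. The capacity went up. In the second, similar experiences were given similar binding patterns. The errors became more natural, and the capacity went down slightly.

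Both modifications make the binding pattern depend on what is being stored. They are two instances of what will be called a *binding code*, and they raise the question of which code is best. The question is specific to this architecture. The binding pattern is not part of the data, so the memory is free to choose it. However, one choice has to serve every set of cues.

This paper answers the question at the level of exponents. It assumes independent uniform patterns, fixed $2\le c<t$, and $n\le f\le n^{O(1)}$. The analysis shows that:

1. The best code has capacity $fn^{\beta+o(1)}$, where $\beta=ct/((c+1)(t-1))$.
2. Random binding falls short of this by a power of $n$, whatever the size of its binding patterns and the density of its random wiring.
3. Suppose binding patterns have size $n^{o(1)}$ and *every* possible episode must be stored reliably. Then the optimal exponent is smaller than $\beta$ unless $c=t-1$. It exceeds $c/(c+1)$ exactly when $c+1>\lceil t/2\rceil$.

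For $c\le t-2$, the optimal code has two kinds of binding units. The first kind represents relations among the features, and concentrates the interference on rare combinations of features. The second kind is saturated by learning and holds no information about individual episodes. It vetoes those rare combinations during retrieval.

## 2 Outline of the Model

A *pattern* is a vector $x\in[f]^t$, and a *binding pattern* is a set $S\subseteq[n]$. All weights start at 0. Storing the pair $(x,S)$ turns on the connections $(i,x_i,b)$ for all maps $i$ and all $b\in S$. The *constellation* $Z_i(v)$ of unit $v$ in map $i$ is the set of binding units to which its connections are on.

A *query* $(C,j)$ consists of a set $C$ of $c$ cue maps and a target map $j\notin C$. Write $Q=C\cup\{j\}$ and $k=c+1$. The *score* of a tuple $z\in[f]^Q$ is
$$T(z)=\Big|\bigcap_{i\in Q}Z_i(z_i)\Big|.$$
In simple recall, the binding units connected to all cues stay active, and the target unit with the most active neighbors wins. The query therefore succeeds for $x$ if $T(x_Q)>T(x_C,y)$ for every *rogue* $y\ne x_j$. A pattern is *retrievable* if all queries succeed for it.

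A *binding code* is any distribution $\mu$ of pairs $\xi=(x,S)$ in which $x$ is uniform. The memory stores $p$ independent pairs from $\mu$. The first of them is called the *test pair*.

Fix a confidence level $0<\alpha<1$. The *capacity* of the code is the largest $p$ at which the test pattern is retrievable with probability at least $\alpha$. The *uniform capacity* is the largest $p$ at which this holds conditionally on every value $x\in[f]^t$ of the test pattern.

Throughout, $t$, $c$ and $\alpha$ are fixed, $2\le c<t$, $n\to\infty$, and $n\le f\le n^{O(1)}$. Both hippocampal examples of Moll and Miikkulainen have $n<f$. Let $L=\lceil\ln f\rceil$.

**Theorem 1.** *The maximum capacity over all binding codes is $fn^{\beta+o(1)}$, where*
$$\beta=\frac{ct}{(c+1)(t-1)}=1-\frac{t-k}{k(t-1)}.$$
*For large $n$, no code has capacity above $fn^\beta L^6$. The exponent is attained with binding patterns of $O(L^4)$ units.*

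**Theorem 2.** *Among codes whose binding patterns have at most $n^{o(1)}$ units, the optimal uniform capacity is $fn^{\gamma+o(1)}$, where*
$$\gamma=1-\frac{t-k}{s(t-s)},\qquad s=\min(k,\lfloor t/2\rfloor).$$

The original model provides the baseline. Let each connection be present independently with probability $r$. Let $S$ be a uniformly random set of $m$ units among those wired to all features of $x$, or all such units if there are fewer than $m$. The fully connected model is the case $r=1$.

**Proposition 3.** *For any $r=r(n)$ and $m=m(n)$, with probability $1-o(1)$ over the wiring, this code has capacity at most $fn^{c/k}L^{O(1)}$.*

## 3 Probabilistic Formulation

An arbitrary code may load its units unevenly, correlate them, or saturate some of them deliberately. This section derives a criterion for failure that applies to all codes.

### 3.1 A counting bound

Suppose the test pattern is retrievable with probability at least $\alpha$, and fix a query. With probability at least $\alpha/2$, the query succeeds for at least $\alpha p/2$ of the stored patterns. Any fixed weight configuration answers it correctly for a uniform pattern with probability at most $1/f$. A union bound over the configurations and over the sets of successful patterns gives
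$$\alpha/2\le 2^{tnf+p}f^{-\alpha p/2}.$$
Hence $p=O(nf/L)$. In all the upper bounds it may therefore be assumed that $f\le p=O(f^2/L)$.

### 3.2 Signal and margin

Replace the $p-1$ other pairs by a Poisson process $X$ of intensity $\lambda\mu$, where $\lambda=p-L^{1/4}\sqrt p$. With probability $1-o(1)$, this amounts to deleting at most $2L^{1/4}\sqrt p=o(f)$ pairs, none of which shares a feature with the test pattern. Such a deletion leaves the correct scores unchanged and can only lower the rogue scores. It is thus enough to bound the probability of retrieval in the Poisson model. The error is $o(1)$ uniformly in $x$.

Split $X$ into independent processes $X_0$ and $X_1$, where $X_1$ has intensity $q\mu$ and $q=\lambda/L^3$. Call a connection *old* if $X_0$ turns it on, and *free* otherwise. Its *load* is
$$\ell_i(v,b)=q\,\mu(x_i=v,\ b\in S),$$
and it is free with probability $\exp(-(L^3-1)\ell_i(v,b))$. By a union bound, with probability $1-o(1)$ every free connection has load at most $1/L$. In that case $X_0$ is called *regular*.

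Given $X_0$, the *signal* of a pair $\xi=(x,S)$ is
$$U(\xi)=\{b\in S:\ (i,x_i,b)\text{ is free for some }i\}.$$
The *margin* is computed from $X$ alone, without the test pair:
$$M_{C,j}(x)=T(x_Q)-\max_{y\neq x_j}T(x_C,y).$$
Storing the test pair raises the correct score by at most $|U(\xi)|$ and lowers no rogue score. Consequently,
$$\xi\text{ retrievable}\ \Longrightarrow\ M_{C,j}(x)>-|U(\xi)|\ \text{ for all queries}.\tag{1}$$
For given $X$ and $x_C$, at most one value of $x_j$ has a positive margin. So for uniform $x$,
$$\mathrm P(M_{C,j}(x)>0\mid X)\le 1/f.\tag{2}$$
In particular, pairs with an empty signal contribute only $O(1/f)$ to the probability of retrieval.

### 3.3 Noise

Fix a regular $X_0$, a number $m\ge1$, and a family $\mathcal F$ of pairs, each with $|U|\le m$. Define
$$\theta_i(v,b)=\begin{cases}1&\text{if }(i,v,b)\text{ is old},\\ q\,\mu(\xi\in\mathcal F,\ x_i=v,\ b\in S)&\text{if it is free}.\end{cases}$$
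All these numbers lie in $[0,1]$. The *noise* of a query is
$$\Lambda_{C,j}(x)=\sum_{b:\ (j,x_j,b)\text{ free}}\ \prod_{i\in Q}\theta_i(x_i,b).$$
It depends on $x$ only through $x_Q$.

**Lemma 4.** *If $\Lambda_{C,j}(x)\ge Lm^2$, then*
$$\mathrm P(M_{C,j}(x)>-m\mid X_0)\le \mathrm P(M_{C,j}(x)>0\mid X_0)+O(L^{-1/4}).$$

In other words, a signal well below the square root of the noise is useless, however the units are correlated. The proof is in appendix A.2.

Call a pair in $\mathcal F$ *quiet* if all its queries have noise below $Lm^2$. By (1), (2) and Lemma 4,
$$\mathrm P(\xi\in\mathcal F,\ \xi\text{ not quiet},\ \xi\text{ retrievable}\mid X_0)\le O(1/f)+O(L^{-1/4})\,\mu(\mathcal F).\tag{3}$$

## 4 Upper Bound for Memory Capacity

Let $p\ge fn^\beta L^6$ and fix a regular $X_0$. Divide the pairs with a nonempty signal into the $O(L)$ families
$$\mathcal F_m=\{\xi:\ m/2<|U(\xi)|\le m\},\qquad m=1,2,4,\dots$$
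Let $G$ be the set of quiet pairs in one such family, and let $\eta=\mu(G)$. It will be shown that $\eta=O(L^{-2})$. Summing this bound and (3) over the families then shows that the probability of retrieval is $o(1)$.

### 4.1 The least loaded connection

For $\xi\in G$ and $b\in U(\xi)$, let $j(\xi,b)$ be a map $j$ that minimizes $\theta_j(x_j,b)$ among those for which $(j,x_j,b)$ is free. Old connections have $\theta=1$, so this map minimizes $\theta_i(x_i,b)$ over all $i$. Put
$$g_j(v,b)=\mu\big(\xi\in G,\ b\in U(\xi),\ j(\xi,b)=j\ \big|\ x_j=v\big).$$
Every pair in $G$ has more than $m/2$ signal units. Hence there is a map $j$ for which $g=g_j$ satisfies
$$\frac1f\sum_{v,b}g(v,b)\ge\frac{\eta m}{2t}.\tag{4}$$
Whenever $g(v,b)>0$, the connection $(j,v,b)$ is free and $\theta_j(v,b)\ge (q/f)\,g(v,b)$.

### 4.2 Projecting onto the cues

Fix $(v,b)$ with $g(v,b)>0$. Let $\mathcal E\subseteq[f]^{t-1}$ consist of the values of $(x_i)_{i\ne j}$ that occur in the event defining $g(v,b)$. The density of $\mathcal E$ is at least $g(v,b)$. By the Loomis–Whitney inequality (appendix A.1), its projection onto some set $C$ of $c$ maps has density at least $g(v,b)^{c/(t-1)}$.

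Take any $x_C$ in this projection, and let $x_j=v$. This tuple extends to a quiet pair, so $\Lambda_{C,j}(x)<Lm^2$. By the choice of $j(\xi,b)$, the unit $b$ contributes at least $\theta_j(v,b)^k$ to that noise. Summing over $v$ and $b$ gives
$$\binom{t-1}{c}Lm^2\ \ge\ \sum_C \mathrm E_x\big[\Lambda_{C,j}(x)\,\mathbf 1\{\Lambda_{C,j}(x)<Lm^2\}\big]\ \ge\ \Big(\frac qf\Big)^k\frac1f\sum_{v,b}g(v,b)^{k+c/(t-1)}.\tag{5}$$

### 4.3 Obtaining the upper bound

The last exponent in (5) equals $1+k\beta$, which lies between $2$ and $k+1$. By convexity and (4), the right side of (5) is at least
$$\Big(\frac{q}{fn^\beta}\Big)^k\Big(\frac{\eta m}{2t}\Big)^{1+k\beta}.$$
Since $m^{1+k\beta}\ge m^2$ and $q\ge fn^\beta L^3/2$, it follows that $\eta^{k+1}=O(L^{1-3k})$. Since $k\ge3$, this gives $\eta=O(L^{-2})$. The upper bound of Theorem 1 is proved.

## 5 Lower Bound for Memory Capacity

Three codes are constructed below. Each assigns a pattern to a *cell* of binding units, and all of them use the same internal structure for the cells.

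### 5.1 Cells

Let $m$ be a prime between $L^4$ and $2L^4$. Give each $v\in[f]$ a different polynomial $\varphi_v$ of degree less than $L$ over $\mathbb F_m$, as in the superimposed codes of Kautz and Singleton (1964). A cell $b$ consists of $R=m^{t+1}$ units, indexed by $\mathbb F_m^{t+1}$. A pattern $x$ assigned to $b$ uses the $m$ units
$$(b;\ \sigma,\ \varphi_{x_1}(\sigma),\dots,\varphi_{x_t}(\sigma)),\qquad\sigma\in\mathbb F_m.$$
These give each correct tuple a score of at least $m$. Two of the polynomials agree at fewer than $L$ points. Therefore, if a stored pattern differs from $z$ in some map of $Q$, fewer than $L$ of its cell units are counted in $T(z)$.

A *cell rule* assigns each pattern to at most one cell, possibly at random. A cell *admits* $z\in[f]^Q$ if, for each $i\in Q$, the rule can assign to it some pattern with feature $z_i$. Let $D(z)$ be the number of cells that admit $z$. A cell is *lit* for $z$ if, for each $i\in Q$, it holds a stored pattern with feature $z_i$. Only lit cells contribute to $T(z)$.

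**Lemma 5.** *Let $p=o(f^2)$ and $\tau\le1$, and let $J$ be a set of maps such that*
$$p\,\mathrm P(x_i=v,\ x\text{ is assigned to }b)\le\tau\qquad\text{for all }i\in J,\ v,\ b.$$
*Then with probability $1-o(1)$, uniformly in the test pattern, the cells contribute less than $m$ to every rogue tuple $z$ for which $Q\cap J\ne\emptyset$ and $D(z)\tau^{|Q\cap J|}\le1$.*

*Proof.* With probability $1-o(1)$, the other stored patterns have four properties.

- (a) None of them shares two features with the test pattern.
- (b) No two features occur together in more than $L$ of them.
- (c) No cell holds more than $L$ of them with a given feature from a map in $J$.
- (d) For each $z$ as above, at most $L$ admitting cells hold $|Q\cap J|$ distinct such patterns, one for each feature $z_i$ with $i\in Q\cap J$.

Property (a) fails with probability $O(p/f^2)$. A violation of (b), (c) or (d) requires $L$ disjoint occurrences of a configuration whose expected count is bounded by 1. Each violation thus has probability at most $1/L!=f^{-\omega(1)}$, and there are only $f^{O(1)}$ cases to consider.

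A lit cell not counted in (d) holds either the test pattern or a pattern that shares two features with $z$. By (b) and (d), $O(L)$ cells are lit for $z$.

Fix $l\in Q\cap J$. By (c), the lit cells hold $O(L^2)$ patterns with feature $z_l$, and every cell unit counted in $T(z)$ belongs to one of them. By (a) and $c\ge2$, none of these patterns agrees with $z$ on all of $Q$. The total contribution is therefore $O(L^3)<m$. ∎

### 5.2 Random cells and address cells

Suppose first that $k\le\lceil t/2\rceil$, so that $\gamma=1-1/k$. Assign each pattern to a random one of $N=\lfloor n/R\rfloor$ cells. Lemma 5 applies with $J=[t]$ and $\tau=N^{-1/k}$ for all $p\le fN^{1-1/k}$.

Now suppose that $k>\lceil t/2\rceil$, so that $s=\lfloor t/2\rfloor>t-k$. Let $J$ consist of $s$ maps, and call the others *address maps*. Divide each address map into $N=\lfloor(n/R)^{1/(t-s)}\rfloor$ nearly equal blocks. Assign each pattern to the cell named by its $t-s$ blocks. Take $\tau=N^{-(t-k)/s}$ and $p\le f\tau(N/2)^{t-s}$.

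Every query has $s'=|Q\cap J|\ge1$. The number of address maps outside $Q$ is $t-k-(s-s')$, so
$$D(z)\tau^{s'}=N^{(s-s')\left(\frac{t-k}{s}-1\right)}\le1.$$

In both cases, every pattern is retrievable with probability $1-o(1)$ at all loads up to $fn^\gamma L^{-O(1)}$. This proves the lower bound of Theorem 2. It also proves the lower bound of Theorem 1 when $k=t$, where $\beta=\gamma=1$. For the rest of this section assume $3\le k<t$, so that $t\ge4$.

### 5.3 Relation cells

The third code adapts the geometric construction of Alon, Moitra and Sudakov (2013). Let $H=\lfloor(\ln n)^{1/6}\rfloor$, and let $d$ be the largest multiple of $2H+1$ such that
$$R\,(4H+1)^{d(t-1)}\le n/2.$$
Then $d=\Theta(\ln n/\ln\ln n)$, so that $e^{O(d)}=n^{o(1)}$.

A *label* is a vector in $\mathbb Z^d$ in which each of the integers $-H,\dots,H$ occurs equally often. All labels have the same length $\rho$. Their number $N$ lies between $(2H+1)^d/(d+1)^{2H+1}$ and $(2H+1)^d$. Hence
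$$(4H+1)^d=N^{1+o(1)},\qquad N^{t-1}=n^{1-o(1)}.$$
Distribute the labels as evenly as possible over the units of each map.

Two labels are *compatible* if $|\langle u,u'\rangle|\le d$. For fixed $u$ and uniform $u'$, the inner product has mean $0$ and variance $\rho^4/(d-1)\le d^2H^4/(d-1)=o(d^2)$. By Chebyshev's inequality, each label is compatible with $(1-o(1))N$ labels. By symmetry under permutations of the coordinates, this number is *exactly the same* for all labels.

A tuple of features is compatible if its labels are pairwise compatible. All but a fraction $o(1)$ of the patterns are compatible. A compatible pattern with labels $u_1,\dots,u_t$ is assigned to the cell
$$b=(u_1-u_t,\ \dots,\ u_{t-1}-u_t),$$
and an incompatible pattern gets no cell. The cells occupy at most $n/2$ units. A cell and one label determine all the other labels, so for every map $i$,
$$\mathrm P(x_i=v,\ x\text{ is assigned to }b)\le f^{-1}(2/N)^{t-1}.\tag{6}$$

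The next lemma shows that compatible features nearly determine their own differences in any cell that admits them.

**Lemma 6.** *A compatible tuple of $a\ge1$ features from different maps is admitted by at most*
$$D_a=e^{5d(a-1)}(4H+1)^{d(t-a)}=N^{t-a+o(1)}$$
*cells.*

*Proof.* Let $w$ and $w'$ be the labels of the tuple in maps $i$ and $i'$. Let $\delta$ be the difference $u_i-u_{i'}$ recorded by an admitting cell. Then $w-\delta$ is a label compatible with $w$, and $w'+\delta$ is also a label. Because all labels have the same length,
$$2\langle w,\delta\rangle=|\delta|^2=-2\langle w',\delta\rangle.$$
Compatibility gives $|w-w'|^2\le2\rho^2+2d$ and $|\delta|^2\ge2\rho^2-2d$. Therefore
$$|w-w'-\delta|^2=|w-w'|^2-|\delta|^2\le4d.$$
The number of integer vectors of squared length at most $4d$ is at most $e^{4d}\big(\sum_{y\in\mathbb Z}e^{-y^2}\big)^d\le e^{5d}$.

A cell is determined by its differences from one fixed map of the tuple. There are at most $e^{5d}$ choices for each other map of the tuple, and at most $(4H+1)^d$ for each remaining map. ∎

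Set
$$\tau=D_k^{-1/k},\qquad p^*=f\tau(N/2)^{t-1}=fN^{t-t/k+o(1)}=fn^{\beta+o(1)}.$$
Let $p\le p^*$ and let the test pattern be compatible. By (6) and Lemmas 5 and 6, with probability $1-o(1)$ every *compatible* rogue tuple receives less than $m$ from the cells.

Incompatible rogue tuples may receive much more, but their scores can still be bounded. On event (a), a cell that is lit for the cue $x_C$ holds either the test pattern or $c$ distinct other patterns, one for each cue. The expected number of cells of the second kind is at most $D_c\tau^c$. By Markov's inequality, with probability $1-o(1)$ the cells contribute at most
$$K=\lceil R(1+LD_c\tau^c)\rceil=N^{t/k+o(1)}\tag{7}$$
to each tuple $(x_C,y)$.

### 5.4 Gates

It remains to lower the scores of incompatible tuples by $K$, using only excitatory connections. For each pair of maps $i<i'$ and each label $u$, add a group of $K$ *gate units*. When a pattern is stored, each pair $i<i'$ with compatible labels adds one more unit to its binding pattern. This unit is drawn at random from the group $(i,i',u_i)$.

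There are $N^{1+t/k+o(1)}$ gates. They fit in the remaining half of the binding layer, because $1+t/k\le1+t/3<t-1$.

A gate of group $(i,i',u)$ can become connected only to the following units:

- in map $i$, the units labeled $u$;
- in map $i'$, the units whose labels are compatible with $u$;
- in any other map, all units.

A random stored pair turns on any given one of these connections with probability at least $1/(2fNK)$. So with probability $1-o(1)$, all of them are on once
$$p\ge p_0=4fNKL^2=fN^{1+t/k+o(1)}.$$
Moreover $p_0=o(p^*)$, because $2t/k\le2t/3<t-1$.

Consider what the saturated gates of a pair $i<i'$ contribute to $T(z)$.

- If neither map is in $Q$, they contribute $KN$.
- If only $i$ is in $Q$, they contribute $K$.
- If only $i'$ is in $Q$, they contribute $K$ times the common number of compatible labels.
- If both are in $Q$, they contribute $K$ when the two labels are compatible, and $0$ otherwise.

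The total contribution of the gates is therefore
$$T_0-K\cdot(\text{number of incompatible pairs in }z),\tag{8}$$
where $T_0$ depends only on $Q$.

### 5.5 Obtaining the lower bound

Let $p_0\le p\le p^*$. With probability $1-o(1)$, the test pattern is compatible and all the estimates above hold. Each correct tuple then scores at least $T_0+m$. A compatible rogue scores less than $T_0+m$. An incompatible rogue scores at most $T_0$, by (7) and (8).

All queries thus succeed, and the binding patterns have at most $m+\binom t2=O(L^4)$ units. This completes the proof of Theorem 1.

## 6 The Cost of Remembering Every Pattern

The relation code cannot store incompatible patterns. This section proves the upper bound of Theorem 2, which shows that such a sacrifice is necessary for sparse codes. For $k=t$ the counting bound suffices, so let $k<t$.

Suppose that $|S|\le m=n^{o(1)}$ for all pairs, and that every $x$ is retrievable with probability at least $\alpha$. Let $\mathcal F$ contain all pairs. Call a connection *live* if it is free with probability at least $1/(mL)$. Live connections have load at most $1$, and all others have load at least $L^{-3}$.

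### 6.1 The average noise is small

Define a deterministic version of the noise:
$$\Lambda^*_{C,j}(x)=\sum_{b:\ (j,x_j,b)\text{ live}}a_b,\qquad a_b=\prod_{i\in Q}\min(1,\ell_i(x_i,b)).$$
The noise $\Lambda_{C,j}(x)$ is at least the sum of those terms $a_b$ for which $(j,x_j,b)$ is also free. This random sum has mean at least $\Lambda^*/(mL)$. By Lemma A.1, its variance is at most $m\ln(mL)\Lambda^*$.

Suppose $\Lambda^*_{C,j}(x)\ge(mL)^4$. Chebyshev's inequality gives $\Lambda_{C,j}(x)\ge Lm^2$ with probability $1-o(1)$. Then (1) and Lemma 4 imply $\mathrm P(M_{C,j}(x)>0)\ge\alpha/2$. For each $x_C$, this can hold for at most $2/\alpha$ values of $x_j$. Since always $\Lambda^*\le n\le f$, every query satisfies
$$\mathrm E_x\Lambda^*_{C,j}(x)=\sum_b\kappa^*_j(b)\prod_{i\in C}\kappa_i(b)\le(mL)^4+2/\alpha=n^{o(1)}.\tag{9}$$
Here $\kappa_i(b)$ is the average of $\min(1,\ell_i(v,b))$ over $v$. The quantity $\kappa_i^*(b)$ is the same average with the non-live terms replaced by zero.

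### 6.2 Obtaining the bound

By (1) and (2), the test pair has a free connection with probability at least $\alpha-o(1)$. It has a free connection that is not live with probability at most $t/L$. Hence there is a nonempty set $J$ of maps for which $\sum_b\pi_b=\Omega(1)$, where
$$\pi_b=\mu\big(b\in S,\ \{i:(i,x_i,b)\text{ is live}\}=J\big).$$

For $i\in J$, we have $\kappa_i(b)\ge\kappa^*_i(b)\ge(q/f)\pi_b$. For $i\notin J$, let $\nu_i(b)$ be the fraction of units in map $i$ whose connection to $b$ is not live. Then $\kappa_i(b)\ge L^{-3}\nu_i(b)$. Because $x$ is uniform, also $\prod_{i\notin J}\nu_i(b)\ge\pi_b$.

Put $\sigma=\min(|J|,k)$. For each $b$, form $Q$ from $\sigma$ maps of $J$, one of which is the target, and the $k-\sigma$ maps outside $J$ with the largest $\nu_i(b)$. Summing (9) over all queries gives
$$\sum_b(q/f)^\sigma\,\pi_b^{\sigma+(k-\sigma)/(t-\sigma)}\le n^{o(1)}.$$
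By convexity,
$$q/f\le n^{1-(t-k)/(\sigma(t-\sigma))+o(1)}.$$
The product $\sigma(t-\sigma)$ is largest over $1\le\sigma\le k$ at $\sigma=s$. This completes the proof of Theorem 2.

## 7 Example: Comparing the Exponents

The table gives the exponent of $n$ for four memories. The first and last rows use the numbers of maps and cues in the coarse-grained and fine-grained models of Moll and Miikkulainen.

| Maps $t$ | Cues $c$ | Random binding (at most) | Every pattern reliable, $\gamma$ | Optimal, $\beta$ |
|---|---|---|---|---|
| 4 | 3 | 3/4 | 1 | 1 |
| 4 | 2 | 2/3 | 3/4 | 8/9 |
| 6 | 2 | 2/3 | 2/3 | 4/5 |
| 15 | 10 | 10/11 | 13/14 | 75/77 |

For $k<t$, all three exponents have the form $1-(t-k)/\Delta$. The respective denominators $\Delta$ are $k(t-k)$, $s(t-s)$ and $k(t-1)$. The last is always strictly the largest.

The third row shows the effect most clearly. No sparse code that serves every pattern improves on the exponent $2/3$. Giving up a vanishing fraction of the patterns gains a factor of $n^{2/15-o(1)}$.

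## 8 Discussion

### 8.1 Warm-up

The gates have to be learned. For $k<t$, the optimal code has therefore been proved reliable only for $p_0\le p\le p^*$, where $p_0$ is polynomially smaller than $p^*$. This suffices for the definition of capacity, and the warm-up can be avoided in two ways.

First, the gate connections can be turned on in advance. The code is then reliable at all loads up to $p^*$. It remains optimal, since the upper bound of section 4 also covers preset weights: they are simply counted as old.

Second, the gates can be omitted. Every rogue tuple contains the compatible cue, so $D(z)\le D_c$, and Lemma 5 applies with $\tau=D_c^{-1/k}$. The resulting code is reliable at all loads up to
$$fn^{\frac{ct-1}{(c+1)(t-1)}-o(1)}.$$
Because $c\ge2$, this still exceeds random binding by a power of $n$.

### 8.2 Scope

The results are asymptotic. The $o(1)$ term of the relation code decays very slowly, and no advantage is claimed for networks of hippocampal size. Codes that inspect the current weights, correlated patterns, and iterative retrieval are outside the theorems.

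## 9 Related Work

### 9.1 Associative memories

The closest work is that of Moll and Miikkulainen (1997). The model, the rule for sparse connectivity, and the idea of content-dependent binding patterns all come from there. Their bounds concern random binding at given parameter values. I know of no earlier determination of the optimum over codes.

Clipped Hebbian storage goes back to Willshaw et al. (1969) and is reviewed by Knoblauch et al. (2010). Rigorous capacities for sparse variants were obtained by Gripon et al. (2016), and for higher-order variants by Löwe and Vermet (2026). In those models the stored patterns themselves address the synapses, so there is no binding code to optimize.

Designed internal representations were studied by Baum et al. (1988), and fixed hidden scaffolds by Sharma et al. (2022). Shafiei Kafraj et al. (2026) obtain exponentially many stable states with a hidden layer. Those states are composed from a shared basis, whereas independent random episodes in binary weights are subject to the counting bound of section 3.1.

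### 9.2 Combinatorial constructions

The use of spheres to force rigidity is due to Behrend (1946), and its use for induced matchings to Ruzsa and Szemerédi (1978). Building on Fox and Loh (2012), Alon, Moitra and Sudakov (2013) decomposed nearly complete graphs into very large induced matchings. Lemma 6 is a multipartite version of their parallelogram argument. The proof of Lemma 4 uses sprinkling, a standard device in random graph theory.

The new ingredients here are the converse for arbitrary codes and the gates. The gates are needed because retrieval maximizes over all rogues, including those in the exceptional set of the geometric construction.

## 10 Future Work

Two questions remain open. The first is the optimal exponent when the memory must be reliable at every load from zero upward, with no preset weights. By section 8.1 it is within $1/((c+1)(t-1))$ of $\beta$. The second is whether Theorem 2 continues to hold when binding patterns may be polynomially large.

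## 11 Conclusion

Under the assumptions of section 2, the choice of binding patterns changes the order of growth of a convergence-zone memory. The best code multiplies the exponent $c/(c+1)$ by $t/(t-1)$. When at least two features are missing from the cue, a sparse code can reach this optimum only by leaving some possible episodes unreliable.

## References

Alon, N., Moitra, A., and Sudakov, B. (2013). Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society*, 15:1575–1596.

Baum, E. B., Moody, J., and Wilczek, F. (1988). Internal representations for associative memory. *Biological Cybernetics*, 59:217–228.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332.

Chung, F. R. K., Graham, R. L., Frankl, P., and Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43:23–37.

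Damasio, A. R. (1989). The brain binds entities and events by multiregional activation from convergence zones. *Neural Computation*, 1:123–132.

Fox, J., and Loh, P.-S. (2012). On a problem of Erdős and Rothschild on edges in triangles. *Combinatorica*, 32:619–628.

Gripon, V., Heusel, J., Löwe, M., and Vermet, F. (2016). A comparative study of sparse associative memories. *Journal of Statistical Physics*, 164:105–129.

Kautz, W. H., and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10:363–377.

Knoblauch, A., Palm, G., and Sommer, F. T. (2010). Memory capacities for synaptic and structural plasticity. *Neural Computation*, 22:289–341.

Loomis, L. H., and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55:961–962.

Löwe, M., and Vermet, F. (2026). On associative neural networks for sparse patterns with large capacities. arXiv:2603.26217.

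Moll, M., and Miikkulainen, R. (1997). Convergence-zone episodic memory: Analysis and simulations. *Neural Networks*, 10:1017–1036.

Ruzsa, I. Z., and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18:939–945.

Shafiei Kafraj, M., Krotov, D., and Latham, P. E. (2026). A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984.

Sharma, S., Chandra, S., and Fiete, I. R. (2022). Content addressable memory without catastrophic forgetting by heteroassociation with a fixed scaffold. arXiv:2202.00159.

Willshaw, D. J., Buneman, O. P., and Longuet-Higgins, H. C. (1969). Non-holographic associative memory. *Nature*, 222:960–962.

## A Probability Theory Background and Proofs

### A.1 Inequalities

The Loomis–Whitney inequality is used in the following form (Loomis and Whitney 1949; Chung et al. 1986). If $\mathcal E\subseteq[f]^a$ has density $g$, then the densities of its projections onto the $c$-element sets of coordinates have geometric mean at least $g^{c/a}$.

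Consider a Poisson process of total intensity $u$. Multiplying its intensity by $1+\varepsilon$ changes its law by at most $\varepsilon\sqrt u$ in total variation. This follows from Pinsker's inequality, since the relative entropy is
$$u\big((1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\big)\le u\varepsilon^2/2.$$

**Lemma A.1.** *Consider a Poisson process of sets, each with at most $m$ elements. Let $\ell_b$ be the expected number of sets containing $b$, and let $a_b\in[0,1]$. Put $F=\sum_ba_b\mathbf 1\{b\text{ is covered}\}$ and $\Sigma=\sum_ba_b\ell_b$. Then $\mathrm{Var}\,F\le m\Sigma$. If all $\ell_b\le1$, then also $\mathrm EF\ge\Sigma/2$.*

*Proof.* Let $\ell_{bb'}$ be the expected number of sets containing both $b$ and $b'$. The covariance of the two indicators is
$$e^{-(\ell_b+\ell_{b'}-\ell_{bb'})}(1-e^{-\ell_{bb'}})\le\ell_{bb'},$$
and $\sum_{b'}\ell_{bb'}\le m\ell_b$. This gives the variance bound. The bound on the mean follows from $1-e^{-\ell}\ge\ell/2$ on $[0,1]$. ∎

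### A.2 Proof of Lemma 4

All probabilities are conditional on $X_0$.

*Step 1: Separating the maps.* For $i\in Q$, let $Y_i$ consist of the pairs of $X_1$ that lie in $\mathcal F$ and agree with $x$ in map $i$ but in no other map of $Q$. These processes are independent. Let $\theta'_i(b)=1$ if $(i,x_i,b)$ is old. Otherwise let $\theta'_i(b)$ be the expected number of pairs in $Y_i$ that use $b$.

The pairs that agree with $x$ in map $i$ and in a second map of $Q$ have intensity at most $qk/f^2\le1$. Each such pair in $\mathcal F$ uses at most $m$ free connections in map $i$. Thus $\sum_b(\theta_i(x_i,b)-\theta'_i(b))\le m$. Replacing $\theta$ by $\theta'$ therefore reduces the noise $\Lambda$ by at most $km\le\Lambda/2$.

*Step 2: Activating the cues.* For $i\in C$, let $I_i(b)$ indicate that $(i,x_i,b)$ is old or is turned on by $Y_i$. In the sum defining the noise, replace $\theta'_i$ by $I_i$, one cue at a time.

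Suppose the sum is $F$ before a replacement. Apply Lemma A.1 to the free parts of the binding patterns in $Y_i$. The new sum has conditional mean at least $F/2$ and conditional variance at most $mF$. So it is at least $F/4$, except with probability $16m/F$.

Let $A$ be the set of units $b$ such that $(j,x_j,b)$ is free and $I_i(b)=1$ for all $i\in C$. With probability $1-O(1/L)$,
$$V:=\sum_{b\in A}\theta'_j(b)\ge4^{-c}\Lambda/2=\Omega(Lm^2).$$
Condition on the processes $Y_i$ for $i\in C$, and assume this bound.

*Step 3: Most of the weight stays unconnected.* Let $B=A\setminus Z_j(x_j)$, where the constellation is formed by $X$. The pairs of $X_1$ with feature $x_j$ in map $j$ are independent of $A$. By regularity, they cover each $b\in A$ with probability at most $1/L$. Markov's inequality gives $\sum_{b\in B}\theta'_j(b)\ge V/2$ with probability at least $1-2/L$.

*Step 4: Sprinkling.* The pairs of $Y_j$ whose binding patterns meet $A$ form a Poisson process of total intensity at most $V$. Let $Y'$ be an independent process with $\varepsilon=L^{-1/4}V^{-1/2}$ times that intensity. By appendix A.1, the laws of $X$ and $X\cup Y'$ differ by at most $L^{-1/4}$.

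The load of $Y'$ on a unit $b\in B$ is $\varepsilon\theta'_j(b)\le1$. These loads sum to at least $\varepsilon V/2=\Omega(L^{1/4}m)$. By Lemma A.1 and Chebyshev's inequality, $Y'$ covers at least $m$ units of $B$ with probability $1-O(L^{-1/4})$.

Each covered unit of $B$ raises $T(x_Q)$ by one. The process $Y'$ changes neither a cue constellation nor a rogue constellation. Hence, except with probability $O(L^{-1/4})$, a margin above $-m$ for $X$ becomes a positive margin for $X\cup Y'$. Comparing the two laws proves the lemma. ∎

### A.3 Proof of Proposition 3

Let $\Gamma(x)$ be the set of units wired to all features of $x$, and let $\nu=r^tn$. If $\nu<1/L$, then with probability $1-o(1)$ the set $\Gamma(x)$ is empty for almost all $x$, and (1) and (2) show that retrieval fails.

Otherwise $r^2f\ge n^{1/3}/L$. By Chernoff and union bounds, the wiring has the following properties with probability $1-o(1)$.

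- In each map, every binding unit has $(1+o(1))rf$ neighbors.
- In each map, every two binding units have $(1+o(1))r^2f$ common neighbors.
- For all $x$, $|\Gamma(x)|\le L^3\nu$. If $\nu>L^3$, then also $|\Gamma(x)|\ge\nu/2$.

Put $a=\min(1,m/\nu)$ and $\bar m=L^3a\nu\ge1$. Then $|S|\le\bar m$, and
$$aL^{-3}\le\mathrm P(b\in S\mid x)\le aL^3\qquad\text{for all }b\in\Gamma(x).$$
In particular, every wired connection has load at least $\ell_0=(q/f)\,r^{t-1}a/(2L^3)$.

Fix a regular $X_0$, let $\mathcal F$ contain all pairs, and use $\bar m$ as the bound on the signal. Let $\Phi_j(v)$ be the set of units whose connection to $v$ in map $j$ is wired and free. A test pair with a nonempty signal has $S\cap\Phi_j(x_j)\ne\emptyset$ for some $j$. Regularity then implies $\ell_0\le1$.

Given $x_j=v$, the set $S$ meets $\Phi_j(v)$ with probability at most $2aL^3r^{t-1}|\Phi_j(v)|$. So, except with probability $O(1/L)$, every such $j$ satisfies
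$$|\Phi_j(x_j)|\ge\frac1{aL^4r^{t-1}}.$$

Fix a cue set $C$ for each $j$, and let $W$ count the units of $\Phi_j(x_j)$ that are wired to all the cues. Given $x_j$, the mean of $W$ is $(1+o(1))r^c|\Phi_j(x_j)|$, and its variance is at most $\mathrm EW+o((\mathrm EW)^2)$. If $r^c|\Phi_j(x_j)|\ge L$, Chebyshev's inequality applies. Otherwise use the fact that $W\ge1$ whenever $S$ meets $\Phi_j(x_j)$. In either case $W\ge r^c|\Phi_j(x_j)|/L$, except with probability $o(1)$.

Consequently, apart from a set of probability $o(1)$, every test pair with a nonempty signal has a query with
$$\Lambda_{C,j}(x)\ge W\ell_0^k\ge(q/f)^k(ar^t)^cL^{-O(1)}=(q/f)^k(\bar m/n)^cL^{-O(1)}.$$
Since $c\ge2$, this exceeds $L\bar m^2$ once $p\ge fn^{c/k}L^{c_0}$ for a sufficiently large constant $c_0$. By (3), the probability of retrieval is then $o(1)$. ∎
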